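\documentclass[a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\st}{\,s.t.}
\newcommand{\sigp}[1]{\Sigma^{\mathrm P}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Hardness Proof for Robust Bilevel Optimization Under Interval Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Buchheim, Henke, and Hommelsheim proved that robust bilevel
  optimization with interval uncertainty in the objective of a linear
  follower is $\sigp2$-hard, and that evaluating a single leader's
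  decision is NP-hard. We give a simpler proof, in which the follower
  fractionally packs the terms of a formula in disjunctive normal
  form. One instance, with all coefficients in $\{0,\pm1,\pm2\}$,
  covers both the optimistic and the pessimistic setting. Each
  direction of the reduction follows by comparing an optimal
  follower's solution with one explicit feasible solution.
\end{abstract}

\section{Introduction}

In a bilevel optimization problem, a \emph{leader} commits to a
decision and a \emph{follower} reacts by solving an optimization
problem of his own. The leader's profit depends on this reaction, but
she may have only rough information about what the follower wants. The
robust approach protects her against every follower's objective in a
given \emph{uncertainty set}, as if an \emph{adversary} picked the
objective after seeing her decision.

We work in the model of Buchheim, Henke, and Hommelsheim~\cite{bhh}.
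The leader selects~$x$ from a set $X\subseteq\{0,1\}^p$. The follower
then optimizes over $Y(x)=\{y\in\R^n\mid Ay\le Bx+b\}$, which is
required to be a non-empty polytope for each $x\in X$. Given the
leader's objective $d\in\R^n$ and an uncertainty set
$\U\subseteq\R^n$, the robust bilevel problem is
\begin{equation}\label{eq:R}\tag{R}
\begin{aligned}
  \max_{x\in X}~ & \min_{c\in\U}~d^\top y_c\\
  \st~ & y_c\in\arg\max\,\{c^\top y\mid y\in Y(x)\}\;.
\end{aligned}
\end{equation}
Fixing~$x$ leaves the adversary's problem
\begin{equation}\label{eq:A}\tag{A}
\begin{aligned}
  \min_{c\in\U}~ & d^\top y_c\\
  \st~ & y_c\in\arg\max\,\{c^\top y\mid y\in Y(x)\}\;,
\end{aligned}
\end{equation}
and fixing~$c$ instead leaves the \emph{certain} bilevel problem.
Among his optimal solutions, the follower returns one that maximizes
$d^\top y$ in the \emph{optimistic} setting and one that minimizes it
in the \emph{pessimistic} setting. Either way, $d^\top y_c$ depends
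only on which of the finitely many faces of~$Y(x)$ is optimal, so the
minimum over~$\U$ is attained. We speak of \emph{interval uncertainty}
if~$\U$ is a product of compact intervals, some of which may be single
points.

The main theorem of~\cite{bhh} says that, under interval uncertainty,
\eqref{eq:R} is $\sigp2$-hard and \eqref{eq:A} is NP-hard in both
settings. The original proof linearizes a Boolean formula, using one
follower's variable per subformula. This quickly settles the
optimistic case. However, the follower is indifferent to the new
variables, and a pessimistic follower could use fractional values to
harm the leader. A second construction therefore adds variables that
measure fractionality, with a weight that grows with the formula. Its
analysis shows that the adversary must choose a vertex of~$\U$, and
then bounds the effect of fractional values on the linearization, for
which it refers to Jeroslow~\cite[Lemma~4.1]{jeroslow}.

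Our aim is a proof that needs none of these steps. We make the
leader's profit a summand of the follower's objective. Whatever
fractional assignment the follower chooses, his own interest then
forces him to collect the profit available there, and for a
yes-instance this is at least~$\frac12$. Fractional assignments thus
do not have to be excluded, and tie-breaking plays no role. In
addition, all terms containing the same literal share one capacity
constraint, which makes large coefficients unnecessary.

Two ingredients are taken from~\cite{bhh}: the choice of quantified
satisfiability as the source problem, and the idea that the adversary
selects a truth assignment through the signs of~$c$. Reading literals
as affine functions, rounding at~$\frac12$, and bounding a packing by
a cover are standard tools. Reductions that are insensitive to
tie-breaking are also known for other bilevel problems; see the
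discrete case in~\cite{bhh}, or~\cite{single}. What we contribute is
the packing instance below and its analysis.

The theorem is quoted in later work such as~\cite{bls,henke}, but we
are not aware of a second proof. Recent $\sigp2$-hardness results
concern related models, including multilevel linear
programs~\cite{multilevel}, static and two-stage robust
programs~\cite{landscape}, and pessimistic problems with several
followers~\cite{slmf}. We use none of them. The particular difficulty
of~\eqref{eq:R} is that the adversary can change neither a constraint
nor the leader's objective, and acts only through the objective of a
linear program.

\section{Interval uncertainty}

A \emph{term} is a non-empty set of literals, and it is true if all
its literals are true. A formula in \emph{disjunctive normal form}
(DNF) is a disjunction of terms. We reduce from the following two
problems.

\medskip

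(SAT) Given a formula $g(y)$ in conjunctive normal form, is $g(y)=1$
for some $y\in\{0,1\}^n$?

\medskip

(QSAT) Given a DNF formula $f(x,y)$, is there an $x\in\{0,1\}^p$ with
$f(x,y)=1$ for every $y\in\{0,1\}^n$?

\medskip

SAT is NP-complete~\cite{karp} and QSAT is
$\sigp2$-complete~\cite{stockmeyer,wrathall}.\footnote{This is the
classical normal form of QSAT. For an arbitrary formula~$f$, the usual
conversion to conjunctive normal form~\cite{tseitin} writes
$\neg f(x,y)$ as $\exists w\,g(x,y,w)$. Then $\forall y\,f$ is
equivalent to $\forall y\,\forall w\,\neg g$, and $\neg g$ is a DNF
formula by De Morgan's laws.} These are the only results used in the
proof. We write~$\one$ for an all-ones vector and~$e_k$ for the $k$-th
unit vector.

\begin{theorem}[{\cite[Theorem~1]{bhh}}]\label{thm:main}
  Under interval uncertainty and with $X=\{0,1\}^p$,
  Problem~\eqref{eq:R} is $\sigp2$-hard and Problem~\eqref{eq:A} is
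  NP-hard, in the optimistic as well as in the pessimistic setting.
\end{theorem}

\begin{proof}
  Let $f(x,y)$ be a DNF formula with terms $T_1,\dots,T_m$. We regard
  each literal~$\ell$ as an affine function $\ell(x,y)$, namely $x_i$,
  $1-x_i$, $y_i$, or $1-y_i$. The follower chooses a fractional
  assignment~$y$ and packs an amount~$z_j$ of each term~$T_j$, with
  the values of the literals as capacities:
  \[
    Y(x)=\Big\{(y,z)\in[0,1]^n\times\R^m_{\ge0}\;\Big|\;
      \sum_{j\colon \ell\in T_j} z_j\le\ell(x,y)
      \text{ for every literal }\ell\Big\}\;.
  \]
  This set contains $(y,0)$ for all $y\in[0,1]^n$, and it is bounded
  since no term is empty. Hence
  \begin{equation}\label{eq:Q}\tag{Q}
  \begin{aligned}
    \max_{x\in\{0,1\}^p}~ & \min_{c\in[-2,2]^n}~\one^\top z_c\\
    \st~ & (y_c,z_c)\in
      \arg\max\,\{c^\top y+\one^\top z\mid (y,z)\in Y(x)\}
  \end{aligned}
  \end{equation}
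  is an instance of~\eqref{eq:R} with $\U=[-2,2]^n\times\{1\}^m$, and
  it can be built in polynomial time. Fix $x\in\{0,1\}^p$.

  \medskip\noindent
  \emph{Case 1: $f(x,\hat y)=1$ for all $\hat y\in\{0,1\}^n$.}
  Let~$c$ be arbitrary and let $(y,z)$ be any optimal follower's
  solution. Round~$y$ to a nearest binary vector~$\hat y$. Some
  term~$T_k$ is true at $(x,\hat y)$, so each of its literals has
  value at least~$\frac12$ at $(x,y)$. Thus $(y,\frac12e_k)$ is
  feasible, and the optimality of $(y,z)$ gives
  $\one^\top z\ge\frac12$.

  \medskip\noindent
  \emph{Case 2: $f(x,\hat y)=0$ for some $\hat y\in\{0,1\}^n$.}
  Choose $c_i=2$ if $\hat y_i=1$ and $c_i=-2$ otherwise. Every optimal
  follower's solution $(y,z)$ satisfies
  \begin{equation}\label{eq:chain}
    2\,\|y-\hat y\|_1
    \;=\;c^\top(\hat y-y)
    \;\le\;\one^\top z
    \;\le\sum_{\ell\colon \ell(x,\hat y)=0}\ell(x,y)
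    \;=\;\|y-\hat y\|_1\;.
  \end{equation}
  The first inequality holds because $(\hat y,0)$ is feasible. For the
  second, add the constraints of all literals that are false at
  $(x,\hat y)$, and note that every term contains such a literal. Now
  \eqref{eq:chain} forces $y=\hat y$ and $\one^\top z=0$.

  \medskip
  Both conclusions hold for all optimal follower's solutions. In
  either setting, the optimal value of~\eqref{eq:A} is therefore at
  least~$\frac12$ in Case~1 and, as $z\ge0$, equal to~$0$ in Case~2.
  So \eqref{eq:Q} has optimal value at least~$\frac12$ if and only
  if~$f$ is a yes-instance of QSAT. For an instance~$g$ of SAT, take
  $f=\neg g$, which does not depend on~$x$. Then \eqref{eq:A} has
  optimal value~$0$ if and only if~$g$ is satisfiable.
\end{proof}

In~\cite{bhh}, the theorem is accompanied by two observations, one on
the certain problem and one on continuous leader's variables. Both
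remain valid for our instances.

\begin{remark}
  The certain problem underlying~\eqref{eq:Q} is NP-equivalent, that
  is, NP-hard and solvable in polynomial time with an NP oracle. For
  given~$x$ and~$c$, the leader's value is found by solving two linear
  programs, the second one for breaking ties. The decision version is
  thus in NP. The optimal value is attained at a vertex of
  some~$Y(x)$, so it has polynomial size and can be found by binary
  search.

  For hardness, take a graph without isolated vertices and let $n=0$.
  Create a term~$T_v$ for each vertex~$v$. For each edge
  $a=\{u,v\}$, put the literal~$x_a$ into~$T_u$ and the literal
  $1-x_a$ into~$T_v$. No literal occurs twice, so the leader's value is
  the number of true terms. A set of terms can be made true
  simultaneously exactly if the corresponding vertices are pairwise
  non-adjacent. The optimal value is hence the maximum size of a
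  stable set, which is NP-hard to compute~\cite{karp}.
\end{remark}

\begin{remark}
  Theorem~\ref{thm:main} also holds with $X=[0,1]^p$. We use the
  penalty variables of~\cite{bhh,jeroslow}, for which a constant
  weight now suffices. Give the follower additional variables~$s_i$
  with $0\le s_i\le x_i$ and $s_i\le1-x_i$, having coefficient~$1$ in
  his objective and~$-2$ in the leader's. They do not interact with
  $(y,z)$, so each optimal response has
  $\one^\top s=\|x-\hat x\|_1$, where~$\hat x$ is a binary vector
  nearest to~$x$.

  For binary~$x$ nothing changes, and a yes-instance still allows the
  leader a value of at least~$\frac12$. For a no-instance and any
  $x\in[0,1]^p$, pick a binary~$\hat y$ with $f(\hat x,\hat y)=0$ and
  choose~$c$ as in Case~2. Summing over the literals that are false at
  $(\hat x,\hat y)$ turns~\eqref{eq:chain} into
  \[
    2\,\|y-\hat y\|_1\;\le\;\one^\top z\;\le\;
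    \one^\top s+\|y-\hat y\|_1\;.
  \]
  Hence $\|y-\hat y\|_1\le\one^\top s$, and the leader's value
  $\one^\top z-2\cdot\one^\top s$ is at most~$0$.
\end{remark}

\section{Other uncertainty sets}

Our reduction also recovers the results of~\cite{bhh} for
uncorrelated discrete uncertainty and for convex hulls of scenarios.
The idea of enclosing the box in a simplex comes from there.

\begin{corollary}
  The conclusions of Theorem~\ref{thm:main} hold if~$\U$ is a product
  of sets with at most two elements each. They also hold if~$\U$ is
  the convex hull of an explicitly listed finite set.
\end{corollary}

\begin{proof}
  Case~1 applies to every $c\in\R^n$, and Case~2 uses only vectors in
  $\{-2,2\}^n$. In~\eqref{eq:Q}, we may thus replace $[-2,2]^n$ by any
  set containing $\{-2,2\}^n$. For the first claim, take $\{-2,2\}^n$
  itself. For the second, take the simplex
  $\{c\in\R^n\mid c\ge-2\cdot\one,\ \one^\top c\le2n\}$, whose
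  vertices are $-2\cdot\one$ and $-2\cdot\one+4n\,e_i$ for
  $i=1,\dots,n$.
\end{proof}

\section{Conclusion}

We have derived the hardness of robust bilevel optimization under
interval uncertainty from a single packing program with coefficients
in $\{0,\pm1,\pm2\}$. One direction of the reduction is a rounding
argument, and the other is the chain of inequalities~\eqref{eq:chain}.
Compared with~\cite{bhh}, the proof of Theorem~\ref{thm:main} needs no
recursive linearization, no separate instance for the pessimistic
setting, no penalty variables, no description of the adversary's
optimal choices, and no estimate of how fractional values propagate
through a formula.

\end{document}
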